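# Taking turns to defect: cooperation between learners with long memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In models of learning the iterated prisoner's dilemma, cooperation has been attributed to forgetting. We ask whether forgetting is necessary. Two logit learners choose between always cooperate (ALLC), always defect (ALLD) and a costly tit-for-tat (TFT), and observe finite samples of each other's moves. Let $T>R>P>S$ be the usual payoffs. With perfect memory the learners almost surely end in mutual defection if $T+S<R+P$. If $T+S>R+P$ and an explicit inequality holds, for example if $T+P<2R$ and the game is long enough, then with positive probability they take turns to defect for ever. Under a similar inequality, and if $P-S$ and the cost of TFT are sufficiently small in a fixed ratio, the stationary frequency of mutual defection tends to zero with the memory-loss rate. This happens even though mutual defection is the only strict Nash equilibrium and successive best replies always lead to it. The same frequency tends to one if $T+S\le R+P$, and also for the payoffs used in earlier simulations of the model.

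## I. INTRODUCTION

Learning in games need not lead to equilibrium. Shapley [1] found a game in which fictitious play runs through a cycle of strategy pairs, each lap taking longer than the last. Such cycles also govern replicator dynamics [2] and learning with fading memory [3]. Their stability can be read off a linear return map [4], and Biggar and Papadimitriou [5] have recently turned this into a general test.

One does not expect cycles to matter when players can always reach a strict equilibrium by taking turns to play best replies. In these weakly acyclic games Young's adaptive play, with sufficiently incomplete sampling, selects strict equilibria [6]. In the absence of ties these are also the only minimal attractors of the replicator dynamics [7].

The iterated prisoner's dilemma with the strategies ALLC, ALLD and costly TFT is a game of this kind. The best reply to TFT is ALLC, and the best reply to either of the other two strategies is ALLD. In a single infinite population selection favours ALLD, and it takes mutation or demographic noise to keep cooperation alive [8,9].

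Galla [10] studied two individuals who learn this game, and found that memory loss plays the part of mutation. His appendix records two further numerical observations. Players with different initial conditions can oscillate with a relative time shift, and at small memory loss strong sampling noise can favour TFT. Both suggest that two learners have an option which one population lacks: they need not defect at the same time. This leads to the question of the present paper. *Can two learners avoid mutual defection simply by staying out of step, however long their memory is?*

For perfect memory and single observations, d'Andrea, Gensbittel and Renault [11] proved a general alternative. Almost surely, a given strict equilibrium is either played from some time on, or its probability tends to zero. They also gave a game with additional, non-strict equilibria in which both outcomes occur. Their theorem does not say which outcomes occur in the present game, and the deterministic test of [5] does not say which outcome persistent noise selects.

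Our first main result concerns perfect memory. For moderate temptation and a small cost of TFT, the sign of $T+S-R-P$, when non-zero, decides whether mutual defection can be avoided. It is avoided along a cycle shaped like a figure of eight, on which the players defect in turn. Our second main result concerns the stationary state at vanishing memory loss. We give a range of games in which the frequency of mutual defection tends to zero, and another in which it tends to one. Both results hold for every intensity of selection and every finite sample size.

## II. MODEL

We use the model of [10]. An encounter consists of $m\ge2$ rounds of a prisoner's dilemma with payoffs $T>R>P>S$, and TFT costs $c>0$ per encounter. Label ALLC, ALLD and TFT by $1,2,3$, or by $\mathsf C,\mathsf D,\mathsf T$. The payoffs per round are

$$
\Pi=\begin{pmatrix}R&S&R\\ T&P&\frac{T+(m-1)P}{m}\\ R-\frac cm&\frac{S+(m-1)P-c}{m}&R-\frac cm\end{pmatrix}.
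$$

Only payoff differences matter, and we abbreviate

$$
a=T-R,\qquad b=P-S,\qquad h=R-\frac{T+(m-1)P}{m},
$$

$$
\varepsilon=\frac cm,\qquad k=\frac{(m-1)b-c}{c},\qquad q=b-\varepsilon k=\frac{b+c}{m}.
$$

Throughout we assume $h>\varepsilon$ and $k>0$. The first condition says that TFT does better than ALLD against TFT, and the second that it does better than ALLC against ALLD. If either fails, TFT is weakly dominated. Note that $\varepsilon<b$, and that $k$ is large when TFT is cheap or encounters are long.

Alice and Bob hold attractions $A_i(n)$ and $B_i(n)$. They choose strategy $i$ with probabilities proportional to $e^{\beta A_i(n)}$ and $e^{\beta B_i(n)}$, where $\beta>0$. In step $n$ they have $N$ independent encounters, in which they use the three strategies with empirical frequencies $\hat x(n)$ and $\hat y(n)$. They then update

$$
A(n+1)=(1-\lambda)A(n)+\Pi\hat y(n),\qquad B(n+1)=(1-\lambda)B(n)+\Pi\hat x(n). \tag{1}
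$$

Here $\lambda\in[0,1)$ is the memory-loss rate. The batch size $N$ is finite unless stated otherwise. For $N=\infty$ the frequencies are replaced by the choice probabilities. The continuous-time version of that rule at $\lambda=0$ is the two-population replicator equation.

## III. RESULTS AND DISCUSSION

We first describe the mechanism. Suppose that both players use ALLC, and that Alice is the first to switch to ALLD. Bob learns to use TFT, defection stops paying, and Alice returns to ALLC. TFT is now a needless expense, and Bob gives it up. Meanwhile his own temptation has been growing, and the sequence repeats with the roles exchanged. Writing Alice's strategy first, play follows the figure of eight

$$
\mathsf{DC}\to\mathsf{DT}\to\mathsf{CT}\to\mathsf{CC}\to\mathsf{CD}\to\mathsf{TD}\to\mathsf{TC}\to\mathsf{CC}\to\mathsf{DC}. \tag{2}
$$

To state when this cycle persists, put

$$
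\theta=\frac ah,\qquad \mu=\theta+\frac{1+\theta}{k},\qquad \kappa=\theta+\frac ba\,\frac{1+\theta}{k},\qquad \gamma=\mu-\kappa .
$$

The constant $\gamma$ has the sign of $T+S-R-P$. If the players follow (2) and always use their most attractive strategy, the lengths of successive bouts of defection obey the Fibonacci-type recursion $\tau_{j+1}=\gamma\tau_j+\tau_{j-1}$. Its positive characteristic root is

$$
\rho=\tfrac12\left(\gamma+\sqrt{\gamma^2+4}\right).
$$

When $\rho>1$ the time between the two players' defections grows geometrically, and sampling noise may never close the gap.

**Theorem 1.** *Let $\lambda=0$, $T+S>R+P$ and $\kappa\mu<1$. For every $\beta$, every finite $N$ and all initial attractions, the following hold together with positive probability.*

*(a) Mutual defection occurs in only finitely many encounters.*

*(b) From some time on, play follows the cycle (2). The four phases of the $j$-th half-lap have lengths asymptotic to*

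$$
\sigma_j\left(\frac1k,\ \frac\theta k,\ \theta,\ \frac{1-\rho\kappa}{1+\rho}\right),\qquad\text{where }\ \frac{\sigma_{j+1}}{\sigma_j}\to\rho>1,
$$

*and all but $o(\sigma_j)$ of its encounters are as prescribed by (2).*

*(c) The fraction of encounters in which anybody uses ALLD has upper limit at most $2/k$.*

*For $N=\infty$ and for the replicator equation, (b) and (c) hold for the choice probabilities on a non-empty open set of initial conditions.*

**Theorem 2.** *Let $\lambda=0$ and $T+S<R+P$. For every $\beta$, every finite $N$ and all initial attractions, almost surely both players use ALLD in all but finitely many encounters.*

If $\mu\le1$, then $T+S>R+P$ already implies $\kappa\mu<1$. In that region the threshold $T+S=R+P$ is therefore sharp. The region contains every dilemma with $T+P<2R$ once $m$ is large enough. For a numerical example keep the values $R=3$, $P=1$, $S=0.1$, $m=10$, $c=0.8$ of [8,10] and vary $T$. Defection is certain for $3<T<3.9$, and Theorem 1 applies for $3.9<T\le4.33$.

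Noise has a constructive role here. Deterministic learners who start with equal attractions remain identical, so they cannot follow (2). Any finite batch size allows them to separate.

With perfect memory permanent defection always has positive probability as well (Appendix D). Memory loss removes this dependence on early luck. For $0<\lambda<1$ let $f_{DD}$ be the long-run fraction of encounters in which both players use ALLD, and $f_D$ the fraction in which at least one does. These limits exist almost surely, are not random, and do not depend on the initial attractions (Appendix E). In the remaining fraction $1-f_D$ of encounters both players cooperate in all $m$ rounds.

**Theorem 3.** *Fix $T>R>P$, $m$ and $k>0$ such that $h>0$ and $\theta\mu<1$. There is $b_0>0$ with the following property. If $0<P-S<b_0$ and $c=(m-1)(P-S)/(k+1)$, then for every $\beta$ and every finite $N$*

$$
\lim_{\lambda\to0}f_{DD}=0,\qquad \limsup_{\lambda\to0}f_D\le\frac2k .
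$$

For example, take $T=4$, $R=3$, $P=1$, $m=10$, $k=100$ and $P-S$ small. In the limit of long memory at least 98% of all encounters are then fully cooperative. The reason is a difference in scales. Starting from mutual defection, the players reach the cycle with probability at least $\exp(-C\beta Nb^2/\lambda^2)$ per attempt. Once there, they stay for a time of at least $\exp(C'\beta Nb/\lambda^2)$ with high probability. This comparison follows the ideas of Freidlin and Wentzell [12] and of Ellison [13].

The same method gives a criterion for the opposite outcome. Put $g=\max(a-b,0)/(k+1)$.

**Theorem 4.** *Suppose that $T+S\le R+P$, or that*

$$
k\ge1,\qquad h\ge g+2\varepsilon,\qquad \frac{2g^2}{a}<\frac{q^2}{q+h}. \tag{3}
$$

*Then $\lim_{\lambda\to0}f_{DD}=1$ for every $\beta$ and every finite $N$.*

The payoffs of [10], where $T=5$, give $a=2$, $h=1.6$, $\varepsilon=0.08$, $k=9.125$, $q=0.17$ and $g=1.1/10.125$. They satisfy (3), since $2g^2/a<0.012$ and $q^2/(q+h)>0.016$. The dominance of TFT seen in those simulations at small but fixed $\lambda$ therefore does not survive in the stationary state as $\lambda\to0$.

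Some questions remain open. At $\lambda=0$ we have not decided the boundary case $T+S=R+P$. Nor have we decided the case $T+S>R+P$ with $\kappa\mu\ge1$, which contains the payoffs of [10]. We give no numerical bound for $b_0$ or for the probability in Theorem 1. Theorem 3 does not assert that the stationary distribution sits on (2), as other cooperative motions may compete with it.

In summary, cooperation between two learners does not always require forgetting. For suitable payoffs it is enough that they are tempted at different times, and near the weak dilemma $P=S$ this arrangement can be more robust to sampling noise than the strict equilibrium.

## APPENDIX

### A. Paths and their loss

The letter $C$ denotes constants which may change from line to line, and $z^\pm=\max(\pm z,0)$. For Alice put

$$
u_A=A_2-A_1,\qquad z_A=\frac{A_3-A_1}{\varepsilon},\qquad U_A=u_A-\varepsilon z_A^+=A_2-\max(A_1,A_3),
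$$

and likewise for Bob. With $X=(u_A,z_A,u_B,z_B)$, Eq. (1) reads $X(n+1)=(1-\lambda)X(n)+V(\hat x,\hat y)$, where

$$
V(x,y)=\Big(\sum_jy_jv_j,\ \sum_ix_iv_i\Big),\qquad v_1=(a,-1),\quad v_2=(b,k),\quad v_3=(-h,-1).
$$

The range $Q$ of $V$ is a product of two triangles. It contains the origin in its interior when $b<hk$. We also write

$$
G_K=\{U_A\ge-K,\ U_B\ge-K\}.
$$

A *path* is a solution of $\dot X=V(x,y)$, together with its measurable, simplex-valued controls $x(t),y(t)$. A *discounted path* solves $\dot Z=V(x,y)-Z$ instead. Along a path a player's $\dot U$ is, almost everywhere, an average over the opponent's control of bounded rates. These rates are

$$
\ge a\ \text{ against }\mathsf C,\qquad \ge q\ \text{ against }\mathsf D,\qquad \text{in }[-h,-(h-\varepsilon)]\ \text{ against }\mathsf T. \tag{4}
$$

For a discounted path one subtracts $U$.

The *gap* of a strategy is the player's largest attraction minus the attraction of that strategy. The mean gap, summed over both players, is

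$$
r=x_2U_A^-+(1-x_2)U_A^++\varepsilon\,(x_1z_A^++x_3z_A^-)+\text{the same for Bob}.
$$

We call $\int r\,dt$ the *loss*. Let $\tilde r$ be the same expression without the factor $\varepsilon$ in front of the bracket, so that $\tilde r\le r/\min(\varepsilon,1)$. A path is *exact* if $\tilde r=0$ almost everywhere. For $\varepsilon>0$ exact paths are the solutions of continuous-time fictitious play. The definition also makes sense at $b=\varepsilon=0$, which we shall need.

Two changes of variables will be used. If $X$ is a path then so is $X(Lt)/L$, and its loss is divided by $L^2$. If $Z$ is a discounted path, then

$$
X(s)=(1+s)Z(\log(1+s))\ \text{ is a path, and }\ \int\tilde r(X)\,ds=\int e^{2t}\,\tilde r(Z)\,dt . \tag{5}
$$

**Lemma 1.** *Take a sequence of paths on a fixed bounded interval, with bounded initial points, convergent parameters and $\int\tilde r\to0$. A subsequence converges uniformly, with weakly convergent controls, to an exact path. The same holds for discounted paths.*

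*Proof.* The paths are equi-Lipschitz and the controls are bounded, so a convergent subsequence exists. Both $V$ and $\tilde r$ are affine in the controls and continuous in the other variables. Hence the equation of motion and the integral of $\tilde r$ pass to the limit. ∎

We now view the learning process as a path. For $\lambda=0$ we interpolate $X(n)$ linearly, with controls $\hat x(n),\hat y(n)$ on $[n,n+1)$. For $\lambda>0$ let $\Delta=-\log(1-\lambda)$ and use these controls on $[n\Delta,(n+1)\Delta)$. This gives a discounted path with $Z(n\Delta)=\lambda X(n)$.

A *schedule* is a discounted path of finite duration whose controls are pure and switch finitely often. Put $\Lambda=\beta N/\lambda^2$.

**Lemma 2.** *(i) Let $\lambda=0$. There is $C_1$ such that, for every initial point and every $L\ge1$, with probability at least $1-e^{-L}$*

$$
\int_0^t r\le C_1(t+L)\quad\text{for all }t\ge0 .
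$$

*For $N=\infty$ and for the replicator equation this bound always holds.*

*(ii) Fix $t,\ell>0$. As $\lambda\to0$, uniformly over initial points in $Q$,*

$$
\Pr\Big(\int_0^tr\ge\ell\Big)\le e^{-\Lambda(\ell-o(1))}.
$$

*(iii) Started at the initial point of a schedule of loss $\ell$, the process follows that schedule to within $O(\lambda)$ with probability at least $e^{-\Lambda(\ell+o(1))}$. This is uniform over schedules in $Q$ of bounded duration and with a bounded number of switches.*

*Proof.* A strategy with gap $d$ is chosen with probability between $e^{-\beta d}/3$ and $e^{-\beta d}$. So the gap of a single choice satisfies $\mathbb E\,e^{\beta d}\le3$. Let $r_n=r(X(n),\hat x(n),\hat y(n))$. Then $Nr_n$ is the sum of the $2N$ gaps incurred in step $n$. Successive conditioning and Markov's inequality give

$$
\Pr\Big(\sum_{n<M}r_n\ge K\Big)\le9^{NM}e^{-\beta NK}.
$$

For (i) take $K=(M+L)(1+N\log9)/(\beta N)$ and sum over $M\ge1$. Interpolation changes $r$ by a bounded amount. In the deterministic cases $r\le4/\beta$ before interpolation, because $de^{-\beta d}\le1/\beta$.

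For (ii) there are $M=O(1/\lambda)$ steps, and the loss of $Z$ is $\lambda\Delta\sum r_n+O(\lambda)$. The factor $9^{NM}$ is $e^{o(\Lambda)}$.

For (iii) round the switching times to multiples of $\Delta$. The resulting sequence of choices has probability at least $9^{-NM}\exp(-\beta N\sum r_n)$. ∎

Schedules are insensitive to their initial point. A displacement of size $\zeta$ decays like $e^{-t}$, so it changes the loss by at most $C\zeta$.

### B. The figure of eight

Assume $\kappa<\mu$ and $\kappa\mu<1$, allowing $b=\varepsilon=0$. Then $\theta\le\kappa<1$. Also $b<hk$, because $\kappa>b/(hk)$.

Identify $\xi=(w,p,s)$ with the point $X=(0,-w,-ap,-s)$, and suppose that

$$
w>0,\qquad s>0,\qquad 0<p-\kappa s<s. \tag{6}
$$

An exact path from $\xi$ runs through the following *half-lap*.

| Play | Duration | $u_A$ at the end | $z_B$ at the end |
|---|---|---|---|
| $\mathsf{DC}$ | $s/k$ | $as/k$ | $0$ |
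| $\mathsf{DT}$ | $\theta s/k$ | $0$ | $\theta s$ |
| $\mathsf{CT}$ | $\theta s$ | $-as$ | $0$ |
| $\mathsf{CC}$ | $p-\kappa s$ | $-a[(1+\kappa)s-p]$ | $-(p-\kappa s)$ |

Throughout, $z_A$ is negative and decreases at unit speed. The coordinate $u_B$ increases at speed $b$ in the first two phases and at speed $a$ in the last two. It equals $-a(p-\kappa s)$ after the third phase, and first vanishes at the end of the fourth. By (6), $\min(u_A,u_B)<0$ on the whole closed time interval.

This is the only exact path from $\xi$ on that interval. Inside each phase both controls are forced by $\tilde r=0$. At each end of a phase just one player is indifferent. The opponent's control is then forced, and it carries the vanishing coordinate through zero at non-zero speed.

After exchanging the players, the end point is $\mathcal L\xi$, where

$$
\mathcal L(w,p,s)=\big(p-\kappa s,\ (1+\kappa)s-p,\ w+p+\gamma s\big).
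$$

The pair $(w+p,s)$ is mapped to $(s,\,w+p+\gamma s)$. This gives the recursion of Sec. III, and the eigenvalues $\rho$ and $-1/\rho$. The third eigenvalue is $-1$, with eigenvector $(1,-1,0)$. The eigenvector for $\rho$ is

$$
\xi^*=\left(\frac{1-\rho\kappa}{\rho(1+\rho)},\ \frac{1+\kappa}{1+\rho},\ 1\right),\qquad\text{for which}\quad p-\kappa s=\frac{1-\rho\kappa}{1+\rho}.
$$

Since $\rho$ is the positive root of $\rho^2=\gamma\rho+1$, the inequality $\rho\kappa<1$ is equivalent to $\kappa(\kappa+\gamma)=\kappa\mu<1$. Hence $\xi^*$ satisfies (6).

Write $\xi=\sigma(\xi)\xi^*+\xi^\perp$, with $\xi^\perp$ in the span of the other two eigenvectors. We call $\sigma(\xi)$ the *scale* of $\xi$. Choose a norm on that span for which $|\mathcal L\xi^\perp|\le|\xi^\perp|$. Fix $\alpha>0$ so small that (6) holds on the cone

$$
\mathcal K=\{\sigma>0,\ |\xi^\perp|\le\alpha\sigma\}.
$$

Because $\rho>1$, the map $\mathcal L$ sends $\mathcal K$ into its interior.

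**Lemma 3.** *There are $t_*,\delta,\ell_0>0$ and $\rho_1>1$ with the following property. Let $\xi\in\mathcal K$ have scale $\sigma$. Consider a path on $[0,t_*\sigma]$ which starts within $\ell_0\sigma$ of $\xi$ and has $\int\tilde r\le\ell_0\sigma^2$. Then:*

- *it first reaches $u_B=0$ at a time in $[\delta\sigma,t_*\sigma]$;*
- *until then $\min(U_A,U_B)\le-\delta\sigma$;*
- *its position at that time, with the players exchanged, is a point $\xi'\in\mathcal K$ of scale at least $\rho_1\sigma$.*

*This remains true, with the same cone and constants, if $b$ and $\varepsilon$ are changed by at most $\ell_0$.*

*For unchanged parameters, an initial distance $o(\sigma)$ and $\int\tilde r=o(\sigma^2)$ imply $\xi'=\mathcal L\xi+o(\sigma)$. The duration, and the controls in $L^1$, then differ from those of the exact half-lap by $o(\sigma)$.*

*Proof.* By scaling take $\sigma=1$. This slice of $\mathcal K$ is compact, and $U\le u$. We can therefore choose $t_*$, $\delta$ and $\rho_1\in(1,\rho)$ so that all exact half-laps from the slice satisfy the three conclusions with room to spare.

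Take any sequence of paths for which the initial distances, the integrals $\int\tilde r$ and the changes of parameters tend to zero. By Lemma 1 a subsequence converges to an exact path from a point of the slice. By uniqueness the limit begins with the half-lap above. In the limit $u_B$ is negative before the end of the half-lap and then crosses zero at speed $a$. So the hitting times and hitting points converge, and no such sequence can consist of counterexamples.

The same argument gives the last assertions, since weak convergence to a pure control is convergence in $L^1$. ∎

### C. Perpetual turn-taking: proof of Theorem 1

The origin is interior to $Q$. Given $\sigma_0$, the point $(\sigma_0\xi^*-X(0))/M$ therefore lies in $Q$ for large $M$. Round its weights to multiples of $1/M$. This gives $M$ steps of pure play which end within a distance $C$ of $\sigma_0\xi^*$, with $C$ independent of $\sigma_0$. These steps have positive probability.

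Restart time there, and work on the event of Lemma 2(i) with $L=1$. Suppose that $j$ half-laps have been completed as in Lemma 3, ending at time $t_j$ in a point $\xi_j$ of scale $\sigma_j$. Then

$$
t_j\le t_*\sum_{i<j}\sigma_i\le \frac{t_*\sigma_j}{\rho_1-1}.
$$

So $\int\tilde r\le C\sigma_j$ over $[t_j,t_j+t_*\sigma_j]$. If $\sigma_0$ is large this is at most $\ell_0\sigma_j^2$, and Lemma 3 applies again. By induction the half-laps continue for ever, and $\sigma_j\to\infty$.

It follows that $\xi_{j+1}=\mathcal L\xi_j+o(\sigma_j)$. Hence $\sigma_{j+1}/\sigma_j\to\rho$, and

$$
\frac{|\xi_{j+1}^\perp|}{\sigma_{j+1}}\le\frac1\rho\,\frac{|\xi_j^\perp|}{\sigma_j}+o(1).
$$

Thus $\xi_j/\sigma_j\to\xi^*$, and the table in Appendix B gives (b).

During half-lap $j$ we have $t\le C\sigma_j$, so $\min(U_A,U_B)\le-t/C$. The conditional probability of a mutual defection in step $n$ is then at most $Ne^{-\beta n/C}$. The conditional Borel–Cantelli lemma gives (a).

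For (c) let $D(t)=\int_0^t(x_2+y_2)$. The equation of motion gives

$$
(k+1)D(t)=2t+z_A(t)+z_B(t)+\text{const}.
$$

During half-lap $j$ we have $z_A+z_B\le(\theta+o(1))\sigma_j$. Also $t\ge t_j\sim H\sigma_j/(\rho-1)$, where $H=\gamma+(1+\kappa)/(1+\rho)$ is the duration of the half-lap from $\xi^*$. Now $\rho-1\le\gamma\le(1+\theta)/k$, and since $\theta<1$,

$$
H\ge\gamma+\frac{1+\theta}{2+\gamma}\ge\frac{1+\theta}{2}.
$$

So $H/(\rho-1)\ge k/2$, and $\limsup D(t)/t\le(2+2/k)/(k+1)=2/k$.

In the deterministic cases the bound of Lemma 2(i) always holds. The argument then applies to every initial point in a ball around $\sigma_0\xi^*$. ∎

### D. An energy function: proof of Theorem 2

Define

$$
\Phi=\varphi(u_A,z_A)+\varphi(u_B,z_B),\qquad \varphi=az^-+(h-\varepsilon)z^++U^-+kU^+ .
$$

This function is Lipschitz, homogeneous of degree one, and positive away from the origin. Let $\omega(z)=b-a$ for $z\le0$, and $\omega(z)=q+h-\varepsilon>0$ for $z>0$.

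**Lemma 4.** *Along an exact path, at almost every time at which $x_2y_2=0$,*

$$
\dot\Phi=-\omega(z_A)\,x_2-\omega(z_B)\,y_2 .
$$

*For an exact discounted path one subtracts $\Phi$ on the right.*

*Proof.* On an exact path, Alice's $\varphi$ agrees with a linear function wherever she uses a given strategy:

- where $x_1>0$ it is $-u-az$;
- where $x_2>0$ it is $ku+(\omega-b)z$, with one of the two values of $\omega$;
- where $x_3>0$ it is $-u+hz$.

Two Lipschitz functions of time have equal derivatives almost everywhere on the set where they agree. Applying these linear functions to $v_1,v_2,v_3$ therefore gives $\dot\varphi=\sum_{ij}x_i\Gamma_{ij}y_j$, with

$$
\Gamma=\begin{pmatrix}0&-(ak+b)&a+h\\ ak+b-\omega&*&b-hk-\omega\\ -(a+h)&hk-b&0\end{pmatrix}.
$$

The starred entry has weight $x_2y_2=0$. Apart from it and the terms $\omega$, the matrix is antisymmetric. Adding Bob's contribution gives the formula. The discounted case follows from (5) and homogeneity. ∎

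For the rest of this subsection assume $b>a$, so that $\omega\ge\omega_0>0$. The remaining difficulty is that a limiting path might slide along $U_A=U_B=0$, where Lemma 4 need not apply. The proof of the next lemma rules this out.

**Lemma 5.** *There is $t_0$ such that for every $C_2$ there is $K$ with the following property. A path on $[0,t_0L]$ with $\Phi(0)=L$ and loss at most $C_2L$ meets $G_K$ or $\{\Phi\le L/2\}$.*

*Proof.* Suppose that there are counterexamples with $K\to\infty$. They have $L>K$, since $\Phi\ge U_A^-+U_B^-$. Replacing $K$ by $\sqrt K$, we may assume $K/L\to0$. Rescale by $L$ and apply Lemma 1. The limit is an exact path on $[0,t_0]$ with $\Phi(0)=1$, $\Phi\ge1/2$ and $\min(U_A,U_B)\le0$.

We claim that this limit satisfies

$$
\frac{d}{dt}U_B^+\le-(h-\varepsilon)\,y_2\quad\text{almost everywhere on }\{z_A>0\}. \tag{7}
$$

Take a compact time interval on which the limit has $z_A>0$. On the corresponding intervals the original paths eventually have $z_A\ge K$. Put $F=(U_B+K/2)^+$.

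Where $F>0$ we have $U_A<-K$, because the path avoids $G_K$. Hence $1-x_3\le Cr/K$, and (4) gives $\dot F\le-(h-\varepsilon)+Cr/K$. Where $F=0$ we have $\dot F=0$ almost everywhere, and $y_2\le2r/K$. In both cases

$$
\dot F+(h-\varepsilon)y_2\le Cr/K .
$$

Integrate and divide by $L$. The right-hand side is then at most $CC_2/K\to0$, and $F/L\to U_B^+$. This proves (7).

Next we show that $x_2y_2=0$ almost everywhere on the limit. Up to a null set of times, a Lipschitz function has derivative zero wherever it vanishes. Suppose $x_2y_2>0$. Both $U$'s are then non-negative, so one of them, say $U_B$, is zero. By (4), $\dot U_B=0$ requires $x_3>0$, and hence $U_A=0$ and $z_A\ge0$. In the same way $z_B\ge0$. Since $\Phi>0$, one of the $z$'s is positive, and by symmetry we may take it to be $z_A$. Then (7) gives $y_2=0$, a contradiction.

Lemma 4 now yields $\Phi\le1$ and $\int_0^{t_0}y_2\le1/(2\omega_0)$. On the other hand $\dot z_A=(k+1)y_2-1$, and $|z_A|\le\Phi/\min(a,h-\varepsilon)$. Therefore

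$$
t_0\le\frac{k+1}{2\omega_0}+\frac{2}{\min(a,h-\varepsilon)} .
$$

Any larger $t_0$ gives a contradiction. ∎

To prove Theorem 2, take $C_2=C_1(t_0+1)$ and the corresponding $K$. Let $K'$ be much larger than $K$. Start outside $G_{K'}$, so that $L=\Phi>K'$. Stop the process when it enters $G_{K'}$, when $\Phi\le2L/3$, or after $\lceil t_0L\rceil$ steps, whichever comes first.

The steps are bounded. By Lemmas 2(i) and 5, one of the first two events therefore occurs with probability at least $1-e^{-L}$. In any case $\Phi\le CL$ at the stopping time. For large $K'$ the stopped state thus satisfies

$$
\mathbb E\big[\Phi\,\mathbf 1\{X\notin G_{K'}\}\big]\le\tfrac34L .
$$

On repeating this, the probability of avoiding $G_{K'}$ for $j$ stages is at most $(3/4)^jL/K'$. So $G_{K'}$ is reached almost surely from every state.

By (4), each step of mutual defection raises both $U$'s by at least $q$. From any point of $G_{K'}$ the players therefore defect for ever with probability at least

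$$
p_0=\prod_{n\ge0}\big(1+2e^{-\beta(qn-K')}\big)^{-2N}>0 .
$$

This bound holds for every $K'$ and does not use $b>a$. In the present case it shows that the conditional probability of eventual permanent defection is at least $p_0$ after every history. By Lévy's zero–one law that event has probability one. ∎

### E. The stationary state

Let $0<\lambda<1$. We use the following theorem [14,15]. Suppose that finitely many strict contractions of a compact metric space are applied at random, with probabilities that are Lipschitz functions of the state and bounded away from zero. Then there is a unique invariant probability measure. From every initial point, time averages of a continuous function converge almost surely to its mean under that measure.

This applies to $Z=\lambda X$ on the convex hull of $Q$ and the initial point. The invariant measure $\pi$ is supported on $Q$. By the strong law for bounded martingale differences, $f_{DD}$ and $f_D$ are the $\pi$-means of the corresponding choice probabilities.

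**Lemma 6.** *Let $G,W\subset Q$ be closed sets and let $0\le\ell_{\rm in}<\ell_{\rm out}$. Assume the following.*

*Entry: uniformly over initial points in $G$, the process reaches $W$ within $O(1/\lambda)$ steps with probability at least $e^{-\Lambda(\ell_{\rm in}+o(1))}$.*

*Trapping: there are $t_1\ge0$ and $t_2,\ell_1>0$ with this property. Let a discounted path on $[0,t]$, with $t\ge t_1+t_2$, start in $W$. If its loss is at most $\ell_1$ on $[0,t_1]$ and at most $\ell_{\rm out}$ on every subinterval of length $t_2$, then it avoids $G$ on $[t_1,t-t_2]$.*

*Then $\pi(G)\le e^{-\Lambda/C}$ for small $\lambda$.*

*Proof.* Choose $\ell\in(\ell_{\rm in},\ell_{\rm out})$ and put $t=e^{\Lambda\ell}$. Apply Lemma 2(ii) to $[0,t_1]$, and to a window of length $t_2+1$ starting at each step. A union bound shows that the process started in $W$ satisfies the loss conditions with probability $1-o(1)$.

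So, from any point of $G$, with probability at least $p_1=e^{-\Lambda(\ell_{\rm in}+o(1))}$ the process avoids $G$ from step $M_1=O(1/\lambda)$ to step $M_2\ge e^{\Lambda\ell}$.

In the stationary process let $E_n$ be the event that step $n$ is in $G$ and steps $n+M_1,\dots,n+M_2$ are not. Then $\Pr(E_n)\ge p_1\pi(G)$. At most $M_1$ of the events $E_0,\dots,E_{M_2}$ can occur, since all that occur lie fewer than $M_1$ steps after the first. Hence $\pi(G)\le M_1/(p_1M_2)$. ∎

### F. Selection of cooperation: proof of Theorem 3

Here $a,h,k,m$ are fixed, and $\varepsilon=(m-1)b/[m(k+1)]$ is proportional to $b$. At $b=\varepsilon=0$ we have $\kappa=\theta<\mu$ and $\kappa\mu<1$. Take $\xi^*$, $\mathcal K$ and the constants of Lemma 3 from this limiting case. They serve for all small $b$.

Let $W$ be the set of points of $Q$ within $\ell_0b$ of $b\xi^*$. Let $G=G_\eta\cap Q$, with $\eta>0$ to be chosen.

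**Trapping.** The scales of points of $\mathcal K\cap Q$ are bounded by some $\sigma_{\max}$, independently of $b$. Put

$$
t_2=\log(1+t_*\sigma_{\max}),\qquad \bar\sigma=\frac{\sqrt{\rho_1}-1}{t_*}.
$$

Consider a discounted path at the start of a half-lap of scale $\sigma$. By (5) and $\tilde r\le r/\varepsilon$, Lemma 3 applies if the loss over the next $t_2$ units of time is at most $\varepsilon\ell_0e^{-2t_2}\sigma^2$. The half-lap then lasts between $\log(1+\delta\sigma)$ and $t_2$. During it $\min(U_A,U_B)\le-\delta\sigma e^{-t_2}$. The next scale is at least

$$
\frac{\rho_1\sigma}{1+t_*\sigma}\ge\sqrt{\rho_1}\,\min(\sigma,\bar\sigma).
$$

For $b\le\bar\sigma$ choose an integer $J$ with $\rho_1^{J/2}b\ge\bar\sigma$, and put

$$
t_1=Jt_2,\qquad \ell_1=\varepsilon\ell_0e^{-2t_2}b^2,\qquad \ell_{\rm out}=\varepsilon\ell_0e^{-2t_2}\bar\sigma^2 .
$$

The bound $\ell_1$ takes a path from $W$ to scale at least $\bar\sigma$ by time $t_1$, and the bound $\ell_{\rm out}$ keeps it there. Trapping therefore holds for any $\eta<\delta\bar\sigma e^{-t_2}$. Note that $\ell_{\rm out}$ is a fixed positive multiple of $b$.

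**Entry.** We construct a schedule from $G$ to $W$ with loss at most $Cb^2$, where $C$ does not depend on $b$. Against strategy $j$, a player's discounted state moves straight towards $v_j$.

First play $\mathsf{DD}$ for a long fixed time. By (4) the loss is at most $2\eta^2/q$, which is at most $b^2$ if $\eta$ is small enough. Both players end as close to $v_2=(b,k)$ as we wish. By the remark after Lemma 2, it suffices to continue from $v_2$ exactly. In the first four stages below, the two players have the same state.

1. Play $\mathsf{TT}$ until $z=0$. The gap of TFT is $U^+$, and $U$ falls from $q<b$ at speed at least $h-\varepsilon$ while it is positive. The loss is $O(b^2)$. At the end $u=(b-hk)/(k+1)<0$.
2. Play $\mathsf{CC}$ until $u=0$. There is no loss, and at the end $z<0$.
3. Play $\mathsf{DD}$ until $u=hz$. This happens because $u-hz$ starts positive and tends to $b-hk<0$. There is no loss, since $U\ge0$ by (4). At the end $0<u<b$.
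4. Play $\mathsf{TT}$ until the origin is reached. The state moves along the line $u=hz$, and this takes time at most $b/h$. The gap is at most $b$, so the loss is $O(b^2)$.
5. Move from the origin to $b\xi^*$. The set $Q$ contains a ball about the origin whose radius does not depend on $b$. So $b\xi^*\in(1-e^{-t})Q$ for some $t=O(b)$. Every point of this set is reached at time $t$ if each player uses the three strategies in succession for suitable periods. The gaps are $O(b)$, so the loss is $O(b^2)$.

Lemma 2(iii) gives Entry with $\ell_{\rm in}=Cb^2$. This is less than $\ell_{\rm out}$ when $b$ is below some $b_0$, which does not involve $\beta$ or $N$. By Lemma 6,

$$
f_{DD}\le\pi(G)+e^{-\beta\eta/\lambda}\to0 .
$$

**The frequency of defection.** Consider an exact discounted path in $Q$ on $[0,t]$ which avoids $G_0$. It has $x_2y_2=0$. Write $\langle\cdot\rangle$ for its time averages and put $D=\langle x_2+y_2\rangle$. Lemma 4 and the equation of motion give

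$$
\langle\Phi\rangle\le(a-b)D+O(1/t),\qquad \langle z_A+z_B\rangle=(k+1)D-2+O(1/t).
$$

We have $\Phi\ge(h-\varepsilon)(z_A+z_B)$. Also $a-b<h-\varepsilon$, because $a<h$ and $\varepsilon<b$. Hence $D\le2/k+O(1/t)$.

Now run the stationary process on $[0,t]$ and let $\lambda\to0$. Its loss tends to zero in probability. It avoids $G_{\eta/2}$ with probability tending to one, because it takes $O(1/\lambda)$ steps of size $O(\lambda)$ and $\pi(G)\le e^{-\Lambda/C}$. By Lemma 1, with probability tending to one it has $D\le2/k+O(1/t)+o(1)$. Finally $f_D\le\mathbb E D$ by stationarity, and we let $t\to\infty$. ∎

### G. Selection of defection: proof of Theorem 4

If $T+S\le R+P$ then $g=0$. So under either hypothesis we can choose

$$
\frac{2g^2}{a}<\ell_{\rm out}<\frac{q^2}{q+h}.
$$

Take $\zeta>0$ so small that $(q+h)\ell_{\rm out}<q^2-2\zeta$. Put $\bar U=\min(U^+,q)$ and $Y=\bar U_A\bar U_B$. Within $Q$, let $W=\{Y\ge q^2-\zeta\}$ and $G=\{Y\le\zeta\}$.

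**Trapping.** While $Y>0$, (4) gives, almost everywhere,

$$
\frac{d}{dt}\bar U_A\ge q-\bar U_A-(q+h)(1-y_2),
$$

and similarly for Bob. Moreover $r\ge(1-x_2)\bar U_A+(1-y_2)\bar U_B$. Hence

$$
\dot Y\ge q(\bar U_A+\bar U_B)-2Y-(q+h)r\ \ge\ 2\sqrt Y\,(q-\sqrt Y)-(q+h)r .
$$

For $\zeta\le Y\le q^2-\zeta$ the first term on the right is at least some $\nu>0$. Put $t_1=0$ and $t_2=q^2/\nu$.

A path from $W$ to $G$ contains an interval on which $Y$ passes from $q^2-\zeta$ to $\zeta$ and stays between these values. If this interval is no longer than $t_2$, then $Y$ drops by at most $(q+h)\ell_{\rm out}<q^2-2\zeta$. If it is longer, then over its first $t_2$ units $Y$ rises by at least $q^2-(q+h)\ell_{\rm out}>0$. Both are impossible, so Trapping holds.

**Entry.** Put $\Psi=\Phi-g(z_A+z_B)$. Outside $G_0$ an exact discounted path has $x_2y_2=0$, and $\omega\ge-g(k+1)$. Lemma 4 then gives

$$
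\dot\Psi\le2g-\Psi .
$$

So every exact discounted path in $Q$ meets $G_0\cup\{\Psi\le2g+\zeta\}$ within a fixed time. By Lemmas 1 and 2(ii), the process comes within $\zeta$ of a point of $Q$ in this set in $O(1/\lambda)$ steps, with probability tending to one uniformly.

From $G_0$, play $\mathsf{DD}$. By (4) this has no loss, and after a fixed time $Y>q^2-\zeta/2$.

From a point outside $G_0$ with $\Psi\le2g+\zeta$, first play $\mathsf{CC}$ until $G_0$ is reached. Under $\mathsf{CC}$ a negative $U$ rises at speed at least $a$, and a non-negative $U$ stays non-negative. Suppose that Bob is the last to reach $U=0$, and let $p$ be his initial $U_B^-$. Then this stage lasts at most $p/a$.

If $g=0$, the initial point has size $O(\zeta)$, so the loss is $O(\zeta^2)$.

If $g>0$, the first two conditions of (3) give, at the initial point,

$$
\Psi=\sum_{A,B}\big[(a+g)z^-+(h-\varepsilon-g)z^++U^-+kU^+\big]\ \ge\ p+U_A^++\varepsilon z_A^++\varepsilon z_B^+ .
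$$

So the initial loss rate is at most $\Psi-p$. Bob's gap $\varepsilon z_B^+$ does not increase. Alice's gap $\max(0,u_A,\varepsilon z_A)$ increases at speed at most $a$. The loss is therefore at most

$$
\frac{(\Psi-p)p}{a}+\frac{p^2}{2a}\le\frac{\Psi^2}{2a}\le\frac{(2g+\zeta)^2}{2a}.
$$

Allowing for the initial displacement, Lemma 2(iii) gives Entry with $\ell_{\rm in}=2g^2/a+C\zeta$. For small $\zeta$ this is less than $\ell_{\rm out}$, so $\pi(G)\to0$ by Lemma 6. Outside $G$ both $U$'s exceed $\zeta/q$. Hence

$$
f_{DD}\ge\big(1-\pi(G)\big)\big(1+2e^{-\beta\zeta/(q\lambda)}\big)^{-2}\to1 .
$$

∎
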